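# On the Gap between Winner Determination and Strategic Control in Conditional Approval Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Minisum (CMS) extends approval voting to elections over interdependent issues. Markakis and Papasotiropoulos showed that it can be computed efficiently when the dependency graph has bounded treewidth, and that most ways of controlling it are NP-hard. Several of these hardness results, however, concern elections outside the tractable class. We ask how much harder control is than winner determination on the same dependency graph.

For control by adding alternatives, the size of the table used to find the winner becomes the exponent of the running time. With at most $d$ alternatives per issue, pathwidth $w$ and input length $N$, the problem can be solved in time $O(N^{d^w})$. Under the primal pathwidth SETH, and whenever $d^w>16$, it cannot be solved in time $O(N^{d^w-7-\varepsilon})$, even if each voter makes each issue depend on at most one other. This family of lower bounds is in fact equivalent to the hypothesis. For binary issues, we show that the problem is polynomial at bounded treewidth and NP-hard at logarithmic pathwidth, which settles a case left open earlier. Finally, for every hereditary graph class of bounded treewidth, we classify all eight control problems as polynomial or NP-complete.

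## 1. Introduction

When a group decides several issues at once, opinions on one issue often hinge on the outcome of another. A resident may want a new stadium only if a tram line is built to serve it. The conditional approval ballots of Barrot and Lang (2016) let voters express such dependencies, and the Conditional Minisum rule (CMS) selects an outcome with the least total dissatisfaction.

Ideally, a voting rule is easy to compute and hard to control (Hemaspaandra, Hemaspaandra, & Rothe, 2009). Markakis and Papasotiropoulos (2022) gave evidence that CMS has both properties. They computed it in polynomial time when the dependency graph of the issues has bounded treewidth, and they proved that most forms of control by adding or deleting voters or alternatives are NP-hard.

An organizer needs the two properties to hold for the same elections. Yet the known reductions for binary issues with dependencies all produce graphs of unbounded treewidth, on which the winner determination algorithm is no longer efficient. This leads to our question: *on the dependency graphs that make the winner easy to find, how much harder is it to control the election?*

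**Contribution.** Let $d$ be the largest domain size and $N$ the input length. Winner determination on a graph of pathwidth $w$ passes a table of $d^w$ numbers along the graph.

In Section 3 we show that enforcing the value of one issue by adding alternatives can be done in time $O(N^{d^w})$. Our main result is that, under the primal pathwidth SETH and for $d^w>16$, this exponent is optimal up to an additive $7$. For binary issues and pathwidth $10$, for instance, the winner can be found in linear time, whereas the best exponent for control lies between $1017$ and $1024$. We also prove a converse: if the hypothesis fails, then so does the lower bound for large $w$.

For treewidth $w$ we obtain the exponent $d^{w+1}+3$. The same algorithms apply to enforcing an entire outcome by deleting alternatives, and there the lower bound holds with one more unit of pathwidth. Markakis and Papasotiropoulos left open the complexity of adding alternatives for binary issues and in-degree one. It is polynomial for bounded treewidth, and it is NP-hard already for logarithmic pathwidth, where winners are still easy to find.

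In Section 4 we treat all eight control problems, with fixed and with unrestricted domains. For every hereditary graph class of bounded treewidth, we determine which of them are polynomial and which are NP-complete.

**Related Work.** The study of control began with Bartholdi, Tovey, and Trick (1992). For CMS, the only earlier control results that we know of are those of Markakis and Papasotiropoulos (2022). Amanatidis, Lampis, Markakis, and Papasotiropoulos (2024) proved fine-grained lower bounds for winner determination.

Our algorithm propagates sets of tables over a tree decomposition. This idea appears in marginal MAP inference (Mauá & de Campos, 2012). The closest precedent is the $n^{O(2^w)}$ algorithm of Fioravantes, Knop, Melissinos, Opler, and Vasilakis (2025) for making a minimum vertex cover unique. Gima (2026) gives fixed-parameter algorithms for related problems in which optimality refers to the unmodified instance.

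An exponent that must grow exponentially with the width was established for coloring on bounded clique-width, under the ETH (Fomin, Golovach, Lokshtanov, Saurabh, & Zehavi, 2019). That result determines the exponent as $2^{\Theta(w)}$, while ours determines it up to an additive constant.

Our reduction borrows three devices:

- One summed constraint turns many inequalities into equations, like the controlling counter of Czerwiński and Orlikowski (2021).
- Auxiliary binary variables simulate terms of higher arity, as is standard in pseudo-Boolean optimization.
- Values are moved as in sliding puzzles (Wilson, 1974).

The converse uses the encoding of dynamic programs by formulas of small width (Iwata & Yoshida, 2015; Lampis, 2025).

## 2. Formal Background

There are $n$ voters and $m$ issues $I_1,\dots,I_m$, each with a finite domain of alternatives. An *outcome* selects one alternative per issue. We write $\mathrm{dist}$ for Hamming distance, and $[\,\cdot\,]$ for the indicator of a condition.

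**Voting Format.** For each issue $I_j$, a voter names a possibly empty set of predecessor issues. She then lists the combinations of values of $I_j$ and its predecessors that she approves. An outcome *satisfies* her on $I_j$ if it contains one of these combinations. The largest number of predecessors is denoted by $\Delta$.

The *dependency graph* has the issues as vertices. For every voter and every issue, it contains a clique on that issue and its predecessors. This is the extended global dependency graph of Markakis and Papasotiropoulos (2022), which equals their global dependency graph when $\Delta\le1$. We use the standard notions of treewidth, pathwidth and nice tree decompositions.

**Voting Rule.** The *score* of an outcome is the number of satisfied voter–issue pairs. The optimal CMS outcomes are those of maximum score. Voters are listed individually, so the input length $N$ bounds both the score and the total number of alternatives. Running times count operations on words of $O(\log N)$ bits.

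**Control.** A controller may perform at most $q$ actions of one type:

- add voters from a given pool (CAV), or delete voters (CDV);
- add alternatives from a given pool of *spoilers* (CAA), or delete alternatives while leaving every domain nonempty (CDA).

In the versions with suffix -1, she succeeds if a designated alternative of one issue appears in every optimal outcome. In those with suffix -ALL, she succeeds if a designated outcome $p$ is the unique optimum. Designated alternatives are never spoilers, so additions cannot help in CAA-ALL.

Ballots cover the spoilers too, and the availability of alternatives does not change the score of any outcome. The domain size $d$ includes spoilers. The dependency graph includes the voters in the pool.

**Example 1.** Three voters approve a stadium if a tram line is built, and approve nothing on the stadium issue otherwise. Two voters approve only "no stadium". All five are indifferent on the tram issue. If "tram" is a spoiler, the stadium is rejected. Adding that alternative makes the stadium win.

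Our reductions specify scores directly, as sums of *terms*. A term is an integer function of one or two issues.

**Lemma 1.** *A sum of $t$ terms, each bounded in absolute value by an integer $W\ge1$, is, up to an additive constant, the score of an election with $2Wt$ voters and $\Delta\le1$. The edges of its dependency graph are the pairs of issues that share a term.*

*Proof.* For each term $f$ and each $\theta\in\{-W+1,\dots,W\}$, create a voter. She is satisfied on one issue of $f$ exactly when $f\ge\theta$, using the other issue, if there is one, as its predecessor. On all remaining issues she approves everything unconditionally. Exactly $f+W$ of these conditions hold. ∎

Our lower bound rests on the following hypothesis of Lampis (2025).

**Definition 1 (pw-SETH).** The *primal pathwidth SETH* states that for no $\delta>0$ can 3-SAT be solved in time $2^{(1-\delta)h}|\Phi|^{O(1)}$, where the formula $\Phi$ comes with a path decomposition of its primal graph with bags of size at most $h$.

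This is implied by the SETH for CNF formulas of unrestricted clause width. We use neither the fixed-width SETH nor the ETH. See Greilhuber et al. (2026) for the status of the SETH variants.

## 3. The Cost of Controlling Alternatives

### 3.1 Algorithms

The controller can track every table that the winner determination algorithm might produce.

**Theorem 2.** *Fix $d\ge2$ and $w\ge1$. With domain size at most $d$, the problems CAA-1, CDA-1 and CDA-ALL can be solved in time $O(N^{d^w})$ if the dependency graph has pathwidth at most $w$, and in time $O(N^{d^{w+1}+3})$ if it has treewidth at most $w$.*

*Proof.* The controller chooses a nonempty set $A_j$ of available alternatives for each issue. There are at most $2^d$ candidates for $A_j$, each with a price equal to the number of additions or deletions it needs. Call an alternative *bad* if its issue has a different designated alternative. The controller succeeds exactly when no optimal outcome contains a bad alternative.

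Compute a nice tree or path decomposition of width at most $w$ in linear time (Bodlaender, 1996). It has $O(m)$ nodes, and its root and leaf bags are empty. Each voter–issue pair depends on a clique of the graph. Charge the pair to the lowest node that forgets an issue of this clique. The bag of that node's child contains the whole clique.

Consider a node, together with a choice of $A_j$ for the issues forgotten in its subtree. For each assignment $x$ to the bag, let $\varphi(x)$ be the largest number of satisfied pairs charged to the subtree, over all available values of the forgotten issues. Let $\beta(x)=1$ if some maximizer gives a forgotten issue a bad alternative, and $\beta(x)=0$ otherwise. We store all attainable triples $(\text{price},\varphi,\beta)$, computed as follows.

- At a leaf, all three entries are zero.
- At an introduce node, $\varphi$ and $\beta$ ignore the new coordinate.
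- At a node forgetting $I_j$, we try each candidate $A_j$ and add its price. We set $\varphi'(x)=\max_{a\in A_j}(\varphi(x,a)+g(x,a))$, where $g$ counts the satisfied pairs charged to this node. We set $\beta'(x)=1$ exactly when some maximizing $a$ is bad or has $\beta(x,a)=1$.
- At a join node, we add the prices, add the functions $\varphi$, and take the pointwise disjunction of the functions $\beta$.

We accept if the root has a triple with price at most $q$ and $\beta=0$.

Let $D=d^{w+1}$. For a fixed $\beta$, encode each pair $(\text{price},\varphi)$ as a number with $D+1$ digits in base $N+1$. Additions at a join node produce no carries. Hence one polynomial multiplication computes all sums for two given functions $\beta$, in time $N^{D+1}(\log N)^{O(1)}$. There are at most $4^D$ such pairs of functions and $O(N)$ nodes, which gives the bound for treewidth.

A path decomposition has no join nodes. We keep only the lowest price for each state $(\varphi,\beta)$, and we normalize $\varphi$ to have minimum zero, which changes no later maximizer. After a forget node the bag has at most $w$ issues, so there are $O(N^{d^w-1})$ states. Introduce nodes do not increase this number. Each state takes constant time at each of the $O(N)$ nodes. ∎

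**Remark 1.** Markakis and Papasotiropoulos prove that CAA-1 is NP-hard for binary issues, $\Delta=2$ and a global dependency graph that is a star. This is consistent with Theorem 2, because their extended graph in that reduction has unbounded treewidth.

### 3.2 A Matching Lower Bound

Storing every attainable table may look wasteful. The next theorem shows that, for CAA-1 and under the pw-SETH, almost nothing can be saved.

**Theorem 3.** *Assume the pw-SETH, and let $d^w>16$ and $\varepsilon>0$. Then CAA-1 cannot be solved in time $O(N^{d^w-7-\varepsilon})$ on elections with $\Delta\le1$, domain size at most $d$ and pathwidth at most $w$. The same holds for CDA-ALL with pathwidth at most $w+1$.*

The proof passes through an intermediate problem.

**Definition 2.** A *packing system* has ordered 0/1 variables $u_1,\dots,u_{2L}$ and inequalities $\sum_i a_{ji}u_i\le b_j$ with nonnegative integer data, such that:

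- the inequalities include $u_{2i-1}+u_{2i}\le1$ for every $i\le L$;
- every inequality contains a variable, and every variable occurs in at most three inequalities.

The *span* of an inequality is the interval of indices from its first variable to its last. The system has *overlap* $K$ if every index lies in at most $K$ spans. Its *weight* $B$ is the sum of all $a_{ji}$ and all $b_j$. A *solution* satisfies every inequality and has exactly $L$ ones.

**Lemma 4.** *Suppose we are given a CNF formula $\Phi$, a path decomposition with bags of size at most $h$, and an integer $k\ge1$. In polynomial time we can construct a packing system of overlap $k+4$ and weight at most $2^{h/k}|\Phi|^{O(1)}$ that has a solution if and only if $\Phi$ is satisfiable.*

*Proof.* We may assume that no clause is empty or mentions a variable twice. By repeating and discarding bags, and reordering the clauses, we obtain bags $X_1,\dots,X_T$ such that $X_t$ contains the variables of the $t$-th clause $C_t$.

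Each variable occupies an interval of bags. By greedy interval coloring, we give each variable $v$ a *group* $\gamma(v)\in\{1,\dots,k\}$ and a *position* $\pi(v)\in\{0,\dots,\lceil h/k\rceil-1\}$, so that variables sharing a bag receive different pairs.

Introduce a 0/1 copy $y_{t,v}$ of every $v\in X_t$. For $t<T$ and $i\le k$, let

$$E_{t,i}=\sum_{v\in X_t\cap X_{t+1},\ \gamma(v)=i}2^{\pi(v)}\,(y_{t,v}-y_{t+1,v}).$$

We impose three kinds of inequalities:

1. $E_{t,i}\le0$ for all $t$ and $i$.
2. $-\sum_{t,i}E_{t,i}\le0$, with like terms collected.
3. For each $t$, at most $|C_t|-1$ literals of $C_t$ are false under the copies $y_{t,v}$.

The first two kinds hold exactly when every $E_{t,i}$ is zero. By uniqueness of binary expansions, this means that all copies of each variable agree. The system is therefore feasible if and only if $\Phi$ is satisfiable.

Now pair each copy $y$ with a new variable $\bar y$, and add $y+\bar y\le1$. Requiring as many ones as there are pairs forces $\bar y=1-y$. We can thus rewrite each negative occurrence $-cy$ as $c\bar y-c$, after which all coefficients and right-hand sides are nonnegative. Drop the inequalities that have no variables.

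A copy $y_{t,v}$ can occur positively in $E_{t,\gamma(v)}$ and negatively in $E_{t-1,\gamma(v)}$. It occurs in the second kind only if exactly one of these occurrences is present, and then with the opposite sign. So each of $y$ and $\bar y$ lies in at most one inequality of the first two kinds, at most one clause inequality, and one pair inequality.

Order the pairs by $t$, and then by group. Among inequalities of the first kind, a variable with time $t$ and group $i$ can lie only in the spans of $E_{t-1,i'}$ for $i'\ge i$ and of $E_{t,i'}$ for $i'\le i$. These are $k+1$ spans. The summed inequality, one clause and one pair bring the overlap to $k+4$. The bound on the weight follows from $2^{\pi(v)}\le2^{h/k}$. ∎

The next lemma is the core of the argument. It uses all but three of the $d^w$ table entries to evaluate separate inequalities, although each term involves at most two issues.

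**Lemma 5.** *Let $d^w>16$. From a packing system of overlap $d^w-3$ and weight $B$, we can construct, in time $B\cdot(Ld^w)^{O(1)}$, an equivalent instance of CAA-1 with pathwidth at most $w$ and an equivalent instance of CDA-ALL with pathwidth at most $w+1$. Both have $\Delta\le1$ and domain size at most $d$.*

*Proof.* We build the election one issue at a time. At every moment, $w$ issues with domain $\{0,\dots,d-1\}$ are *active*. Their joint value $x=(x_1,\dots,x_w)$ is a *point*, and two points are *adjacent* if their distance is one.

Given the available alternatives, let $\varphi(x)$ be the largest sum of the terms introduced so far, over all outcomes whose active issues equal $x$. Initially $\varphi=0$. We use two operations.

*Gates.* A gate is a new binary issue $z$ that contributes $z\cdot\lambda(x)$ to the score, where $\lambda(x)=c+\sum_j\lambda_j(x_j)$. This is a sum of terms. The gate adds $\max(0,\lambda)$ to $\varphi$ if both its alternatives are available. It has no effect if only $0$ is available.

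For $c\ge0$, the gate with $\lambda(x)=c\,(1-\mathrm{dist}(x,a))$ adds $c$ at the point $a$ and nothing elsewhere. To *subtract* $c$ at $a$, we add $c$ at every other point. From now on, we measure scores relative to the sum of the constants incurred by subtractions. This sum does not depend on the controller's choices.

*Copies.* Let $a$ and $b$ be points that differ only in coordinate $i$. The operation $a\leftarrow b$ replaces the active issue $x_i$ by a new issue $x_i'$, and contributes

$$f(x_i,x_i')+M\big([x_i=a_i]-[x_i'=a_i]\big)\sum_{j\ne i}[x_j\ne a_j].\tag{1}$$

Here $f=0$ if $x_i=x_i'$ or $(x_i,x_i')=(b_i,a_i)$, and $f=-wM$ otherwise. Expression (1) is a sum of terms. It is zero if the point stays unchanged or moves from $b$ to $a$, and it is at most $-M$ in every other case.

Hence, provided that $M\ge\max\varphi-\min\varphi$, the operation replaces $\varphi(a)$ by $\max(\varphi(a),\varphi(b))$ and changes nothing else. In particular, it does not increase $\max\varphi-\min\varphi$. By induction, the proviso always holds if we take $M$ to be the sum of $\max_x\max(0,\lambda(x))$ over all gates. No gate will depend on $M$.

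Each operation involves only the active issues and one new issue, and afterwards one of these $w+1$ issues is never used again. These sets of $w+1$ issues form a path decomposition of width $w$.

*Tokens.* Place $d^w-3$ working tokens, a counting token $Q$ and an alarm token $Z$ on distinct points. The remaining point is the *hole*. The value of a token is the value of $\varphi$ at its position, and we also write $Q$ and $Z$ for the values of those two tokens. We start by subtracting $L$ at $Q$ and $B$ at the hole.

Between steps, all token values will lie between $-B$ and $B$, and the hole will have value at most $-B$. A token at a point $b$ adjacent to the hole $a$ can then *slide*: we perform $a\leftarrow b$ and subtract $2B$ at $b$. The token keeps its value, and $b$ becomes the hole.

**Claim 1.** *With $O(d^{2w})$ slides, up to four tokens and the hole can be brought to any prescribed distinct points.*

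*Proof of Claim 1.* The adjacency graph is a Cartesian product of $w$ cliques of size $d$, so it is $w(d-1)$-connected (Sabidussi, 1957). Since $16<d^w\le2^{w(d-1)}$, it is 5-connected.

Place the tokens one at a time, and freeze each on arrival. While at most three are frozen, the rest of the graph is 2-connected. The hole can therefore reach the next point on the current token's route without passing through that token, which then advances. With four tokens frozen, the rest of the graph is still connected, so the hole can reach its destination. ∎

*Evaluating the system.* By interval coloring, assign a working token to every inequality so that inequalities with intersecting spans get different tokens. For $i=1,\dots,2L$, perform the following steps.

1. Bring the hole to the origin. Bring $Q$ and the tokens of the inequalities containing $u_i$ to neighbors of the origin.
2. For $a\ne0$, consider the neighbor of the origin whose $j$-th coordinate is $a$. Let $v_{j,a}$ be the relevant coefficient of $u_i$ if that point holds the token of one of these inequalities, let it be $1$ if the point holds $Q$, and let it be $0$ otherwise. Append a gate $z_i$, called a *switch*, with
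$$\lambda(x)=2B+\sum_{j:\,x_j\ne0}(v_{j,x_j}-2B).$$
Then subtract $2B$ at the origin.
3. For each inequality whose span ends at $i$, let $R$ be its token. Subtract its right-hand side at $R$, bring $R$ next to $Z$, and perform $Z\leftarrow R$ followed by $R\leftarrow Z$.

In step 2, $\lambda$ equals $2B$ at the origin and $v_{j,a}$ at its neighbors. It is nonpositive elsewhere, because $v_{j,a}\le B$. So a switch whose alternative $1$ is available adds the coefficients of $u_i$ to the right tokens and adds $1$ to $Q$. No other token changes, and the hole keeps value at most $-B$.

The value $Q$ stays between $-L$ and $L$, and $L\le B$. Every other token stays between $-\sum_jb_j$ and $\sum_{j,i}a_{ji}$. The bounds needed for sliding therefore hold.

**Claim 2.** *Suppose that alternative $1$ of $z_i$ is available exactly when $u_i=1$, and that all other alternatives are available. At the end, $Q=\sum_iu_i-L$, and every point other than that of $Q$ has value at most $Z$. Moreover $Z\ge0$, with equality if and only if $u$ satisfies all inequalities.*

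*Proof of Claim 2.* The formula for $Q$ is immediate. The value $Z$ starts at zero and never decreases. Step 3 leaves $R=Z$, so each working token ends at zero or at a past value of $Z$, and the hole is negative.

As long as $Z=0$, the token of an inequality is zero when its span begins. When it is compared with $Z$, it equals the left-hand side minus the right-hand side. Hence $Z$ becomes positive exactly when the first violated inequality is checked. ∎

*Adding alternatives.* Make alternative $1$ of each switch a spoiler, and set $q=L$. Double all terms. Append a last gate $\tau$ with $\lambda(x)=1-2\,\mathrm{dist}(x,a)$, where $a$ is the final position of $Q$. The designated alternative is $\tau=1$.

The quota ensures that $Q\le0\le Z$. The best score with $\tau=0$ is $2Z$. With $\tau=1$, the best score is $2Q+1$ at the point $a$, and at most $2Z-1$ elsewhere. Thus the controller succeeds if and only if $2Q+1>2Z$, that is, $Q=Z=0$. By Claim 2, this says that the added switches form a solution.

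*Deleting alternatives.* Omit $\tau$, make all alternatives available, and set $q=L$. Let $p$ be a best outcome among those with all switches at $0$, found by dynamic programming along the decomposition. By Claim 2 with $u=0$, its score is $0$.

For every $i\le L$, add the term $Hz_{2i-1}z_{2i}$, where $H$ is one more than twice the largest $|\lambda(x)|$ of a switch. Keeping $z_{2i-1}$ in the bags until $z_{2i}$ appears raises the width to at most $w+1$.

Turning on both switches of a pair strictly improves on $p$. If $p$ is to be available and optimal, the controller must therefore delete alternative $1$ of one switch in every pair, and this exhausts her quota. The new terms then vanish, $Q=0$, and the optimal score is $Z$. So $p$ is optimal if and only if the surviving switches form a solution.

Finally, replace the score $F(s)$ by $(m+1)F(s)-\mathrm{dist}(s,p)$. The outcome $p$ is the unique optimum of the new score exactly when it is an optimum of the old one.

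Both elections have $(Ld^w)^{O(1)}$ issues and terms, and each term is bounded by $B\cdot(Ld^w)^{O(1)}$. Lemma 1 completes the construction. ∎

*Proof of Theorem 3.* Put $k=d^w-7$, so that $k\ge10$. Lemmas 4 and 5 turn a formula with bags of size at most $h$ into an equivalent control instance in time $2^{h/k}|\Phi|^{O(1)}$, and this also bounds $N$. An algorithm running in time $O(N^{k-\varepsilon})$ would decide that instance in time $2^{(1-\varepsilon/k)h}|\Phi|^{O(1)}$, contradicting the pw-SETH. ∎

### 3.3 Consequences and a Converse

The same construction gives hardness results that do not depend on the pw-SETH.

**Corollary 1.** *For binary issues and $\Delta\le1$, CAA-1 and CDA-ALL are W[1]-hard with respect to pathwidth. They are NP-hard on elections of pathwidth at most $\log_2m$, for which winner determination is polynomial.*

*Proof.* Whether a graph on $r$ vertices has a clique of size $c$ can be expressed by a CNF formula of polynomial size with $c\lceil\log_2r\rceil$ variables. Apply Lemmas 4 and 5 with a single bag, $d=2$, $w=\lceil\log_2(c+17)\rceil$ and $k=2^w-7$. Since $k\ge c$, the weight is polynomial. This proves W[1]-hardness.

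For an arbitrary formula with $\nu$ variables, take $w=\lceil\log_2(\nu+17)\rceil$ instead. The reduction is again polynomial. The initial active issues and the two initial subtractions already give $m\ge2^{w+1}$, so the pathwidth is at most $\log_2m$.

On such elections, a tree decomposition of width $O(\log m)$ can be found in polynomial time (Korhonen, 2021). The usual dynamic program then finds a winner in polynomial time. ∎

The hypothesis in Theorem 3 cannot be weakened, because the lower bound for CAA-1 implies it.

**Proposition 1.** *If the pw-SETH fails, then for every $d\ge2$ and all sufficiently large $w$, CAA-1 with domain size at most $d$ and pathwidth at most $w$ can be solved in time $O(N^{d^w-8})$.*

*Proof.* Suppose that 3-SAT can be solved in time $2^{(1-\delta)h}|\Phi|^c$. Write the dynamic program of Theorem 2, for a single choice of the sets $A_j$ and without normalization, as a Boolean circuit. The inputs describing $A_j$ are read when $I_j$ is forgotten. The circuit accepts if the final price is at most $q$ and $\beta=0$.

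Let $S$ and $S'$ be the bags after two consecutive forget nodes. Then $|S|,|S'|\le w$ and $|S\setminus S'|\le1$. For each assignment to $S\cap S'$, the new entries of $(\varphi,\beta)$ extending it depend only on the at most $d$ old entries extending it. Process these assignments in turn, discarding old entries after use. At most $d^w+d$ entries are then stored at any time. Each takes at most $\log_2N+2$ bits and is computed with $O(d\log N)$ circuit gates.

Hence $(d^w+O(d))(\log_2N+2)$ wires are live at any time, where the constant in $O(d)$ does not depend on $w$. The standard translation into 3-CNF has $O(N\log N)$ clauses, and the sets of live wires give a path decomposition. We can solve this formula in time $O(N^{(1-\delta)d^w+O(d)+c+1})$, which suffices for large $w$. ∎

## 4. Resistance on Restricted Dependency Graphs

We now determine where CMS is both easy to compute and NP-hard to control. A graph class is *hereditary* if it is closed under induced subgraphs. We omit CAA-ALL, which only requires checking whether $p$ is already the unique optimum.

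| Problem | Fixed domain size $d\ge2$ | Unrestricted domains |
|---|---|---|
| CAV-ALL, CDV-ALL | never† | never† |
| CAV-1, CDV-1 | components of bounded size | never† |
| CAA-1 | always | components of bounded size |
| CDA-1 | always† | components of size at most 2 |
| CDA-ALL | always | components of size at most 2 |

*Table 1: Conditions on a hereditary class of bounded treewidth under which control is polynomial. Entries marked † follow from Markakis and Papasotiropoulos (2022).*

**Theorem 6.** *Let $\mathcal G$ be a hereditary class of bounded treewidth that contains arbitrarily large graphs. On elections with $\Delta\le1$ and dependency graph in $\mathcal G$, each problem of Table 1 is in P if $\mathcal G$ meets the stated condition, and is NP-complete otherwise.*

*Proof.* For a given control action, the recurrences of Theorem 2 keep one table of polynomial size per node. All the problems are therefore in NP.

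Graphs of treewidth $w$ are $(w+1)$-colorable, so $\mathcal G$ contains all edgeless graphs. The entries "never" then follow from the hardness results of Markakis and Papasotiropoulos for unconditional ballots. The entries "always" follow from Theorem 2.

A large connected graph has a long induced path or a vertex of large degree. In the second case, colorability gives a large induced star. So if the components in $\mathcal G$ have unbounded size, then $\mathcal G$ contains all paths or all stars. If some component has at least three vertices, then $\mathcal G$ contains the three-vertex path or the triangle. Propositions 2–4 below now give the remaining entries. ∎

**Remark 2.** If the graphs in $\mathcal G$ have bounded size, and at least one has a vertex, only one entry changes. CAV-ALL and CDV-ALL with fixed $d$ become polynomial, by the enumeration in Proposition 2.

The algorithms below use the fact that an outcome is optimal exactly when it is optimal on every connected component.

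### 4.1 Controlling Voters

The known reduction for binary issues uses a complete dependency graph. We show that a path or a star is enough.

**Proposition 2.** *CAV-1 and CDV-1 are polynomial when both the domain size and the component size are bounded. They are NP-hard for binary issues on paths and on stars.*

*Proof.* In the bounded case, voters have constantly many different score functions on the component of the designated issue. We enumerate how many voters of each type are added or deleted.

For hardness, take a set $U$ of $3k$ elements and a family of $3k$ triples in which each element occurs exactly three times. Deciding whether $k$ of the triples cover $U$ is NP-complete (Gonzalez, 1985). Fix any tree on $U$, with root $\rho$. Each $v\in U$ is a binary issue $x_v$. The controller wants $x_\rho=0$, and $q=k$. For a triple $S$, define

$$g_S(x)=\sum_{v\in U}\big([v\in S]-[v\text{ has a parent in }S]\big)\,x_v.$$

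The coefficients lie in $\{-1,0,1\}$. So each of $g_S$ and $-g_S$ is, up to a constant, the score of one unconditional ballot. Let $x^v$ be the indicator vector of the path from $\rho$ to $v$. Telescoping gives $g_S(x^v)=[v\in S]$. The functions $g_S$ sum to $x_\rho$ over an exact cover, and to $3x_\rho$ over all triples.

For each $v\ne\rho$, add $k+3k(3k+3)+1$ *guards*. A guard is dissatisfied only when $x_v=1$ and the parent of $v$ has value $0$. There will be at most $3k+3$ other voters, so an outcome that dissatisfies a guard is worse than the all-zero outcome, even after $k$ deletions. The only possible optimum with $x_\rho=0$ is thus the all-zero outcome. The guards are fully satisfied by this outcome and by every $x^v$.

For CAV-1, only the guards vote initially, and the pool has a voter with score $-g_S$ for each triple $S$. For CDV-1, the election consists of the guards, a voter with score $g_S$ for each $S$, and three voters with score $-x_\rho$. In both cases, acting on a family $\mathcal C$ of triples leaves the non-guards with total score $-\sum_{S\in\mathcal C}g_S$, up to a constant.

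If $\mathcal C$ is an exact cover, this total is $-x_\rho$, and the controller succeeds. If $\mathcal C$ misses an element $v$, then $x^v$ is at least as good as the all-zero outcome, and she fails. Deleting guards or any of the three extra voters does not change this. ∎

### 4.2 Controlling Alternatives

With unrestricted domains, adding and deleting alternatives have different thresholds. Hardness of CAA-1 and CDA-1 on stars of unbounded size is due to Markakis and Papasotiropoulos (2022).

**Proposition 3.** *With unrestricted domains, CAA-1 is polynomial when the component size is bounded. It is NP-hard on paths and on stars.*

*Proof.* Let the component of the designated issue have $c$ issues, and let $s$ be optimal on it after a successful action. Adding only the spoilers used by $s$ preserves the optimal score on this component and creates no new optimum. It therefore suffices to try all sets of at most $\min(c,q)$ spoilers.

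For hardness, we reduce from 3-SAT. Create a root issue, one issue per variable and one issue per clause. Arrange them either as a star centered at the root, or as a path with the variables on one side of the root and the clauses on the other.

The spoilers of a variable issue are its two literals. The spoilers of a clause issue are the literals of the clause. A *conflict* is a pair of spoilers consisting of a literal at a clause issue and its negation at the corresponding variable issue. We may assume that a conflict exists. Every issue has all conflicts as available alternatives. The root also has the designated alternative $*$, and $q=m-1$.

The root has a term equal to $0$ on $*$ and $-2$ on every conflict. For each edge, with value $a$ at the parent and $b$ at the child, there is a term equal to:

- $0$, if $a$ is $*$ or a literal, and $b$ is a literal;
- $0$, if $a$ and $b$ are the same conflict;
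- $1$, if $a$ is a conflict and $b$ is one of its two members;
- $-(m+2)$, otherwise.

An outcome that uses the last case scores less than $-2$. Choosing one conflict everywhere scores $-2$, so we may ignore such outcomes. A remaining outcome with root $*$ has literals at all other issues and scores $0$. One with a conflict at the root scores at most $0$, with equality only if it uses both members of that conflict.

Suppose that every non-root issue has an added literal and that both members of some conflict are added. Neither member's issue is an ancestor of the other's. We can therefore choose the two members at their issues, added literals at their descendants, and the conflict everywhere else. This outcome scores $0$.

Hence the controller succeeds exactly when every non-root issue receives a literal and no conflict has both members added. This is possible within the quota if and only if the formula is satisfiable. ∎

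**Proposition 4.** *With unrestricted domains, CDA-1 and CDA-ALL are polynomial when every component has at most two issues. They are NP-hard on the three-vertex path and on the triangle.*

*Proof.* View the outcomes of a two-issue component as edges of a bipartite graph on its alternatives. Suppose we must keep an outcome $s$ and destroy a given set of rival outcomes. This asks for a minimum vertex cover of the rivals that avoids both endpoints of $s$. The neighbors of these endpoints are forced, and the rest is bipartite vertex cover, which is polynomial. In a one-issue component, we simply delete the rivals.

For CDA-ALL, let $s$ be the restriction of $p$, let the rivals be the other outcomes scoring at least as much, and add up the costs over all components. For CDA-1, try each $s$ that contains the designated alternative. Its rivals are the outcomes without that alternative that score at least as much as $s$.

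For hardness, we reduce from Vertex Cover with budget $q$, on a graph whose vertex set is partitioned into three independent sets $V_1,V_2,V_3$. This problem is NP-hard, because subdividing an edge twice increases the minimum cover by exactly one (Poljak, 1974). Let $E$ be the edge set.

Create three issues with values $a\in V_1\cup\{0\}$, $b\in V_2\cup\{0\}\cup E'$ and $c\in V_3\cup\{0\}$. Here $E'$ contains $q+1$ copies of each edge between $V_1$ and $V_3$. The score is

$$F(a,b,c)=\begin{cases}-[a\ne0]-[c\ne0]&\text{if }b=0,\\ [ab\in E]+[bc\in E]-1&\text{if }b\in V_2,\\ -[a\ne u]-[c\ne v]&\text{if }b\text{ is a copy of }uv,\ u\in V_1,\ v\in V_3.\end{cases}$$

This is the sum of a term in $(a,b)$ and a term in $(b,c)$. Adding a zero term in $(a,c)$ turns the path into a triangle. We designate $b=0$ for CDA-1, and $(0,0,0)$ for CDA-ALL.

After a vertex cover is deleted, $(0,0,0)$ is the only outcome with a nonnegative score, so the controller succeeds in both problems. Conversely, suppose that at most $q$ deletions spare both endpoints of some edge. Every domain remains nonempty, and every edge between $V_1$ and $V_3$ keeps a copy. So an outcome with $b\ne0$ and nonnegative score survives. No outcome with $b=0$ has a positive score, and the controller fails in both problems. ∎

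## 5. Conclusions and Further Work

We compared winner determination and control for CMS on the same dependency graphs. Against adding or deleting voters, NP-hardness already holds for binary issues on a path or a star. Against adding or deleting alternatives, fixed domains and bounded treewidth always permit polynomial-time control. For CAA-1 on pathwidth $w$, however, the optimal degree of the polynomial is $d^w$ up to an additive constant, assuming the pw-SETH.

Two gaps remain under that hypothesis. For treewidth $w$, the exponent of CAA-1 lies between $d^w-7$ and $d^{w+1}+3$. For CDA-ALL on pathwidth $w$, it lies between $d^{w-1}-7$ and $d^w$. In both cases the lower bound applies once the power of $d$ in it exceeds $16$. Our bounds concern worst-case instances with many voters and narrow margins, so it would also be interesting to know whether the exponent persists with few voters.
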